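# Any sharpness curve is possible for linear networks in the large learning rate phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates are widely believed to select flat minima. For one-hidden-layer linear networks with the logistic loss, Huang et al. [1] gave a result of this kind on a two-point dataset, observed the same trend on other non-separable data, and left the general case open. We determine how much of the trend survives. Normalize the learning rate $\rho$ and the sharpness so that the lazy solution has sharpness $1$ and loses stability at $\rho=2$. We prove that, on strictly non-separable data, a wide network with Gaussian initialization cannot converge to a minimum of sharpness above $\min\{1,2/\rho\}+o(1)$. We then prove that this is the only constraint. Every continuous curve below this ceiling is reproduced by a dataset in the plane, to any accuracy and outside a set of learning rates of arbitrarily small measure. In particular, a larger learning rate can select an arbitrarily sharper minimum. Two input dimensions are necessary: in one dimension the final sharpness is at least $\min\{1,1/\rho\}-o(1)$, and the constant is optimal.

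## 1 Introduction

An over-parameterized network has many global minima, and the learning rate helps to decide which one gradient descent finds. Lewkowycz et al. [2] organized this dependence into three phases. In the *lazy phase*, the neural tangent kernel (NTK) barely moves, and the final sharpness (the top Hessian eigenvalue) does not depend on the learning rate. In the *catapult phase*, the lazy solution is unstable, the kernel shrinks, and training ends at a flatter minimum. In the *divergent phase*, training fails.

Huang et al. [1] carried this picture over to classification. Their Corollary 1 says that, for a linear network with one hidden layer, a larger learning rate gives a flatter minimum whenever training converges. It is derived for *degenerate data*, meaning one input with both labels. Their Figure 3 plots final sharpness against learning rate and shows the same trend on a non-separable set of four points. They leave general non-separable data to future work.

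Which curves can appear in such a plot? We answer this question for the same model, the logistic loss, and large width. Our contributions are as follows.

- **Every curve below a ceiling occurs** (Theorem 1). The dataset lies in $\mathbb R^2$, the initialization is Gaussian, and one draw of it serves all learning rates. The top eigenvalue of the NTK follows the same curve. Hence no form of monotonicity extends from degenerate to general non-separable data.
- **No other curve occurs** (Theorem 2). Besides the familiar stability bound, we prove that the final kernel never exceeds the initial one by more than $o(1)$, however long the transient lasts.
- **The dimension is optimal** (Theorem 3). For scalar inputs, the conclusion of [1] holds on every strictly non-separable dataset up to a factor of two.

## 2 Related Work

**Catapults and the edge of stability.** The catapult mechanism has been analyzed for quadratic models [3, 4], and self-stabilization explains why sharpness often hovers near $2/\eta$ [5, 6]. For losses built from one data point, including the degenerate logistic loss, the limiting sharpness is close to $2/\eta$ at the edge of stability [7, 8]. Wang et al. [9] relate this behavior to the growth of the loss. Near the critical step size, the minimum selected in matrix factorization can depend chaotically on the initialization [10]. Our examples instead have a prescribed outcome with high probability, at every large width.

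**Large learning rates and logistic regression.** On separable data, logistic regression converges at every learning rate [11]. Kapoor and Ge [12] study oscillations of a two-layer linear model on separable data. The work closest to ours is that of Meng et al. [13], continued in [14]. Let $\lambda_*$ be the top Hessian eigenvalue at the minimizer of a non-separable logistic regression. They show that $\eta\le1/\lambda_*$ ensures convergence in one dimension, whereas in two dimensions cycles can exist for arbitrarily small $\eta\lambda_*$.

Each of their examples is built for one learning rate and a suitable starting point, and the model has a unique minimizer. We borrow their use of steep logistic terms as hinges, and their monotonicity argument in one dimension. The new ingredient is a single dataset on which the learning rate chooses among many cycles, each of which leaves the network at a prescribed sharpness.

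**Other sources.** Theorem 2 uses the layer imbalance [15], the Moreau envelope argument of Davis and Drusvyatskiy [16], and the standard fact that unstable minima are almost surely avoided [17, 18]. The form of Theorem 1 is inspired by the "any curve" theorems for GMRES [19] and for generalization error [20].

## 3 Background

### 3.1 Setup

Given inputs $x_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$, the risk of a linear predictor is
$$\mathcal R(\beta)=\frac1n\sum_{i=1}^n\ell(y_i\beta^\top x_i),\qquad \ell(u)=\log(1+e^{-u}).$$
The network of [1] is $f(x)=m^{-1/2}v^\top Wx$, with $W\in\mathbb R^{m\times d}$ and $v\in\mathbb R^m$. We write $w=(W,v)$, $\beta=m^{-1/2}W^\top v$ and $\mathcal L(w)=\mathcal R(\beta)$. The initial entries are independent $\mathcal N(0,1/2)$ variables, and $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$. Put
$$A=W^\top W/m,\qquad s=|v|^2/m,\qquad K=A+sI,\qquad g=\nabla\mathcal R(\beta).$$
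The NTK is $x^\top Kx'$, and $K_0\to I$ in probability as $m\to\infty$. One step maps $W$ to $W-\eta m^{-1/2}vg^\top$ and $v$ to $v-\eta m^{-1/2}Wg$. With primes denoting the next iterate, this gives
$$
\begin{aligned}
\beta'&=\beta-\eta Kg+\tfrac{\eta^2}{m}(\beta^\top g)\,g,\\
A'&=A-\tfrac{\eta}{m}(\beta g^\top+g\beta^\top)+\tfrac{\eta^2}{m}s\,gg^\top,\\
s'&=s-\tfrac{2\eta}{m}\beta^\top g+\tfrac{\eta^2}{m}g^\top Ag .
\end{aligned}\tag{1}
$$
Equivalently, the matrix $\mathcal M=\begin{pmatrix}A&\beta/\sqrt m\\ \beta^\top/\sqrt m&s\end{pmatrix}$ is multiplied on both sides by $I-\frac{\eta}{\sqrt m}\begin{pmatrix}0&g\\ g^\top&0\end{pmatrix}$. Therefore
$$\det\mathcal M_t=\pi_t^2\det\mathcal M_0,\qquad \pi_t=\prod_{i<t}\Big(1-\frac{\eta^2|g_i|^2}{m}\Big).\tag{2}$$

### 3.2 Separation Condition and Sharpness Curve

**Assumption 1.** The data are strictly non-separable: for every $\beta\ne0$ there is an $i$ with $y_i\beta^\top x_i<0$.

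Under this assumption $\mathcal R$ is coercive and strictly convex. Let $\beta_*$ be its minimizer, $H_*=\nabla^2\mathcal R(\beta_*)$ and $\lambda_*=\lambda_{\max}(H_*)$.

At a global minimum, $\nabla^2\mathcal L=J^\top H_*J$, where $J=\partial\beta/\partial w$ satisfies $JJ^\top=K$. The sharpness is therefore $\lambda_{\max}(H_*K)$. Lazy training has $K\approx I$, so it ends at sharpness about $\lambda_*$. We use this value as the unit. If gradient descent with $\eta=\rho/\lambda_*$ converges to a global minimum, we define
$$S_m(\rho)=\lambda_{\max}(H_*K_\infty)/\lambda_* .$$
Multiplying $\mathcal R$ by a positive constant changes neither the trajectory at a given $\rho$ nor $S_m(\rho)$. The *ceiling* is
$$\overline S(\rho)=\min\{1,2/\rho\}.$$

## 4 Theoretical results

### 4.1 Convex Optimization

We first design a convex problem with many oscillating regimes. Fix disjoint compact intervals $I_1,\dots,I_k\subset(0,\infty)$ of learning rates, thresholds $\theta_1>\dots>\theta_k$, and $\gamma>0$ with
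$$4\gamma\le\theta_j\le\min\{2,\min I_j\}-2\gamma .\tag{3}$$
The intervals may lie in any order on the line. Choose $[\underline\eta,\bar\eta]\subset(0,\infty)$ containing them all, with $\bar\eta\ge2$, and set
$$\mu=\frac{\gamma}{8\bar\eta},\qquad \underline\zeta=\frac{\underline\eta\mu}{2},\qquad b=\frac{3\bar\eta}{\gamma\mu}.$$
For an odd, continuous, nondecreasing function $\Gamma$ and $\zeta>0$, let
$$G(u,\zeta)=(1-\mu)\tanh u+\mu u+\Gamma(u/\zeta).$$
This is the derivative of a convex function of $u$. Its first term is the gradient of a degenerate pair. The parameter $\zeta$ will be supplied by the second input coordinate, and it acts as a clock that runs from $0$ to $1$.

**Proposition 1.** *There are such a $\Gamma$, vanishing on $[-2,2]$ and constant near $\pm\infty$, and numbers $2\le h_1<\dots<h_k<B$ and $\bar\zeta\in(1,2)$, with the following properties. Write $r_j(\kappa)=\kappa h_j/(2-\kappa\mu)$ and $U_j=2\bar\eta h_j$.*

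1. *(Routing.) Let $\eta\in I_j$, $u_1=\eta B$ and $u_{t+1}=u_t-\eta G(u_t,1-(1-\eta\mu)^t)$. Then $0<u_2<u_1$ and $u_3=r_j(\eta)$.*
2. *(Holding.) Let $\theta_j+\gamma\le\kappa\le\bar\eta$, $\zeta\in[\underline\zeta,\bar\zeta]$ and $\big||u|-r_j(\kappa)\big|\le b$. Then $1\le|u|\le U_j$. Every $u'$ within distance $1$ of $u-\kappa G(u,\zeta)$ satisfies $\big||u'|-r_j(\kappa)\big|\le b-2$.*
3. *(Trapping.) If $\gamma\le\kappa\le\bar\eta$ and $|u|\le U_j$, then $|u-\kappa G(u,1)|\le U_j-\gamma\mu$.*
4. *(Release.) If $\gamma\le\kappa\le\theta_j-2\gamma$ and $|u|\le U_j$, then $|u-\kappa G(u,1)|\le(1-\gamma\mu)|u|$.*

Thus three steps send a learning rate in $I_j$ to the $j$-th oscillation. That oscillation persists under slow reductions of the step size down to about $\theta_j$, and below that value the iterates fall to the minimizer.

### 4.2 Non-convex Optimization

A linear predictor would oscillate forever. In the network, each oscillating step lowers the effective step size by order $1/m$, through the factor $\pi_t$ in (2). The kernel keeps shrinking until the oscillation is released, so the final sharpness is about $\theta_j/\eta$. Since the thresholds are arbitrary, we obtain the main result.

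**Theorem 1.** *Let $I\subset(0,\infty)$ be a compact interval, let $\varphi$ be continuous on $I$ with $0\le\varphi\le\overline S$, and let $\varepsilon>0$. There are a finite dataset in the unit disc of $\mathbb R^2$ satisfying Assumption 1, and a set $Z\subset I$ of measure at most $\varepsilon$, such that the following holds for all large $m$.*

*With probability at least $1-\varepsilon$, simultaneously for all $\rho\in I\setminus Z$, gradient descent converges to a global minimum and*
$$|S_m(\rho)-\varphi(\rho)|\le\varepsilon .$$
*The same bound holds for the ratio of the final to the initial top eigenvalue of the NTK matrix, and for $|v_\infty|^2/|v_0|^2$. The set $Z$ can be chosen to miss any given finite set.*

The hypothesis $\varphi\le\overline S$ cannot be relaxed.

**Theorem 2.** *Fix a dataset in any dimension satisfying Assumption 1, and fix $\rho,\varepsilon>0$. With probability tending to one as $m\to\infty$, if gradient descent converges to a global minimum, then*
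$$K_\infty\preceq(1+\varepsilon)I\qquad\text{and}\qquad S_m(\rho)\le\overline S(\rho)+\varepsilon .$$

Call a continuous $\varphi\ge0$ *attainable* if, for every $\varepsilon>0$, the first conclusion of Theorem 1 holds for some strictly non-separable dataset in some dimension.

**Corollary 1.** *The curve $\varphi$ is attainable if and only if $\varphi\le\overline S$. In that case dimension two suffices.*

Indeed, a continuous curve that exceeds $\overline S$ at one point exceeds it by a fixed amount on an interval, which Theorem 2 rules out.

**Example 1.** Take $\varphi(3)=10^{-6}$ and $\varphi(30)=1/15$. Both learning rates exceed the stability threshold, and both converge. The larger one finds a minimum more than $10^4$ times sharper. In the same way, any finite set of learning rates can be ranked by final sharpness in any order.

**Example 2.** Let $\varphi$ alternate any number of times between $1$ and $0.01$ on $[0.01,0.02]$. These learning rates are at most one percent of the stability threshold. Even so, runs that nearly preserve the sharpness alternate with runs that reduce it a hundredfold. This is consistent with lazy training theory, since $\eta$ is not small compared with $1/\sup_\beta\|\nabla^2\mathcal R(\beta)\|$.

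**Remark 1.** The test loss can be made equally irregular. Add a third input coordinate that vanishes on the training set. The third column of $W$ is never updated and is independent of the trajectory. A test input with third coordinate $x_3$ therefore receives centered Gaussian noise of variance $s_\infty x_3^2/2\approx\varphi(\rho)x_3^2/4$. By convexity, its expected loss increases with this variance.

With scalar inputs there is much less freedom.

**Theorem 3.** *Let $d=1$, suppose Assumption 1 holds, and fix $\rho,\varepsilon>0$. With probability tending to one, gradient descent converges to a global minimum and*
$$\min\{1,1/\rho\}-\varepsilon\le S_m(\rho)\le\overline S(\rho)+\varepsilon .$$
*If $\beta_*=0$, as for degenerate data, the lower bound improves to $\overline S(\rho)-\varepsilon$. In general it cannot be improved for any $\rho\in(1,2)$: some dataset has $S_m(\rho)\le1/\rho+\varepsilon$ with probability at least $1-\varepsilon$ for all large $m$.*

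In particular, when $d=1$ and $\rho'>\rho$, we have $S_m(\rho')\le2S_m(\rho)+o(1)$. The degenerate case agrees with [1, 7, 8].

**Table 1.** Final sharpness at large width.

| data | possible curves | does a larger learning rate give a minimum at least as flat? |
|---|---|---|
| degenerate pair | only $\min\{1,2/\rho\}$ | yes |
| non-separable, $d=1$ | confined between $\min\{1,1/\rho\}$ and $\min\{1,2/\rho\}$ | up to a factor of $2$ |
| non-separable, $d=2$ | every curve below $\min\{1,2/\rho\}$ | not up to any factor |

## 5 Discussion

For wide one-hidden-layer linear networks with the logistic loss, the learning rate places a ceiling on the final sharpness and imposes nothing else. The monotone curves in [1] therefore reflect properties of the data beyond non-separability.

Our datasets are worst-case constructions. They contain many repeated points and inputs of very different norms, and the required width depends on the dataset. We make no claim about typical data, and we do not claim that the loss rises above its initial value in these examples. It remains open whether the exceptional set $Z$ can be removed, whether inputs of equal norm suffice, and whether the characterization holds at greater depth.

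## References

[1] W. Huang, W. Du, R. Y. D. Xu, C. Liu. Implicit bias of deep linear networks in the large learning rate phase. arXiv:2011.12547.

[2] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

[3] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.

[4] D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.

[5] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.

[6] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR 2023.

[7] K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. NeurIPS 2023.

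[8] M. Song, C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS 2023.

[9] Y. Wang, Z. Xu, T. Zhao, M. Tao. Good regularity creates large learning rate implicit biases: edge of stability, balancing, and catapult. Preprint, 2023.

[10] S. Liang, G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. Preprint, 2025.

[11] J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. arXiv:2305.11788.

[12] R. Kapoor, R. Ge. Understanding edge of stability in rank-1 linear models for binary classification. arXiv:2612.29835.

[13] S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.

[14] S. Y. Meng, B. Goujaud, A. Orvieto, C. De Sa. Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228.

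[15] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. arXiv:1806.00900.

[16] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[17] K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML 2022.

[18] Minimal sharpness of linear networks. arXiv:2612.07630.

[19] A. Greenbaum, V. Pták, Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl., 1996.

[20] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS 2021.

## A Appendix

We prove Proposition 1, realize it by logistic data, and then prove Theorems 1–3. Matrix norms are operator norms unless marked $F$.

### A.1 Proof of Proposition 1

**The staircase.** Put $a_j=r_j(\theta_j)$ and $U_0=0$. Choose $h_1<h_2<\dots<h_k$ successively, each so large that
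$$\frac{\gamma h_j}{2}\ge b+1,\qquad a_j-1\ge\max\{2,U_{j-1}/\underline\zeta\},\qquad \mu+\frac{h_j+1}{a_j-1}\le\frac{2}{\theta_j-\gamma}.\tag{4}$$
The last condition can be met because its left side tends to $2/\theta_j$ as $h_j\to\infty$.

Let $\Gamma=0$ on $[0,a_1-1]$, let $\Gamma=h_j$ on $[a_j,a_{j+1}-1]$ for $j<k$, and let $\Gamma=h_k$ on $[a_k,U_k/\underline\zeta]$. Interpolate linearly on each $[a_j-1,a_j]$. Set $\bar\zeta=1+1/a_k$. Parts 2–4 use only this portion of $\Gamma$ and its odd extension.

**Holding.** Since $r_j'\ge h_j/2$ and $r_j(\kappa)\le\bar\eta h_j$, the first condition in (4) gives $a_j+1\le|u|\le U_j$. Hence $|u|/\zeta\in[a_j,U_j/\underline\zeta]$ and $\Gamma(u/\zeta)=h_j\operatorname{sgn}u$. Using $r_j=\kappa h_j-(1-\kappa\mu)r_j$, we get
$$-\operatorname{sgn}(u)\,u'-r_j(\kappa)=-(1-\kappa\mu)\big(|u|-r_j(\kappa)\big)+e,\qquad |e|\le\bar\eta+1 .$$
The right side has modulus at most $(1-\gamma\mu)b+\bar\eta+1=b-2\bar\eta+1\le b-2$.

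**Trapping.** The number $u-\kappa G(u,1)$ is the difference of two numbers of the same sign. Their moduli are at most $(1-\gamma\mu)U_j$ and $\bar\eta(h_j+1)$, and both are at most $U_j-\gamma\mu$.

**Release.** On $(0,a_1-1]$ we have $G(u,1)/u\le1$. On the $i$-th ramp and plateau, (4) gives $G(u,1)/u\le2/(\theta_i-\gamma)$. The thresholds decrease, so
$$\mu\le G(u,1)/u\le 2/(\theta_j-\gamma)\qquad\text{for }0<|u|\le U_j .$$
For $\gamma\le\kappa\le\theta_j-2\gamma$, it follows that $\kappa G(u,1)/u\in[\gamma\mu,2-\gamma]$. This proves part 4.

**Routing.** Choose a smooth function $T$ on $[\underline\eta,\bar\eta]$ that equals $r_j$ on each $I_j$. Let $B$ be large, and set $\Gamma=B/2$ on $[B/\mu,\infty)$. The first step evaluates $\Gamma$ at $u_1/(\eta\mu)=B/\mu$, so
$$u_2=\eta\big[B(\tfrac12-\eta\mu)-(1-\mu)\tanh(\eta B)\big].$$
This lies in $(0,u_1)$ for large $B$. The next step gives $u_3=T(\eta)$ exactly when $\Gamma(y(\eta))=\psi(\eta)$, where
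$$y(\eta)=\frac{u_2}{\eta\mu(2-\eta\mu)},\qquad \psi(\eta)=\frac{(1-\eta\mu)u_2-T(\eta)}{\eta}-(1-\mu)\tanh u_2 .$$
As $B\to\infty$, with $T$ fixed, we have the following limits in $C^1[\underline\eta,\bar\eta]$:
$$\frac yB\to\frac{1/2-\eta\mu}{\mu(2-\eta\mu)},\qquad \frac\psi B\to(1-\eta\mu)(\tfrac12-\eta\mu).$$
Since $0<\eta\mu\le1/8$, both limits have strictly negative derivative. Their values lie in compact subsets of $(0,1/\mu)$ and $(0,1/2)$, respectively.

For large $B$, the function $\psi\circ y^{-1}$ is therefore continuous and increasing on an interval inside $(U_k/\underline\zeta,B/\mu)$, with values in $(h_k,B/2)$. Define $\Gamma=\psi\circ y^{-1}$ on that interval. Fill the two remaining gaps linearly and extend $\Gamma$ as an odd function. ∎

### A.2 Realization by logistic data

A *weighted risk* is a finite sum $\sum_ip_i\ell(x_i^\top\beta)$ with $p_i>0$. If the weights are rational, it is a constant multiple of the empirical risk of a dataset with repeated points. Replacing $(x_i,1)$ by $(-x_i,-1)$ changes nothing, so both labels may be used.

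**Lemma 1.** *For every small $\delta>0$, there are $M\ge1/\delta$ and a weighted risk $\mathcal R(u,z)$ with rational weights, satisfying Assumption 1, with the following properties. Write $\xi=z-M$ and $(g_1,g_2)=\nabla\mathcal R$.*

*(a) $|\nabla\mathcal R(0)+(B,\mu M)|\le\delta$.*

*(b) If $|u|\le2\bar\eta B$ and $\underline\zeta\le z/M\le2$, then $|g_1-G(u,z/M)|\le\delta$ and $|g_2-\mu\xi|\le\delta$. If also $|\xi|\le1$, then $|g_1-G(u,1)|\le\delta$.*

*(c) If $|u|,|\xi|\le1$, then $\|\nabla^2\mathcal R-\operatorname{diag}(\mu+(1-\mu)\operatorname{sech}^2u,\ \mu)\|\le\delta$.*

*(d) The matrix $\Sigma=\sum_ip_ix_ix_i^\top$ satisfies $\|\Sigma/\Sigma_{11}-\operatorname{diag}(1,\mu')\|\le\delta$ for some $\mu'\in[0,\mu]$.*

*Proof.* Choose $p\le\delta/16$ such that $L=B/(2p)$ is an integer. For $1\le i\le L$, let $\alpha_i=\min\{y:\Gamma(y)=ip\}$. These points are distinct and exceed $2$. Moreover, $|\Gamma(y)-p\sum_i\mathbf 1_{y>\alpha_i}|\le p$ for $y\ge0$. With $\alpha_0=(2\bar\eta B+1)/\underline\zeta$, define
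$$\Psi(u,\zeta)=\frac pN\sum_{i=1}^L\Big[\ell\big(N(\alpha_i\zeta-u)\big)+\ell\big(N(\alpha_i\zeta+u)\big)\Big]+\frac{2B}N\ell\big(N(\alpha_0\zeta+u)\big).$$
Then $\partial_u\Psi(0,0)=-B$, and $\partial_\zeta\Psi$ is bounded on $\mathbb R^2$.

Consider the box $|u|\le2\bar\eta B$, $\underline\zeta\le\zeta\le2$. There $\alpha_0\zeta+u\ge1$, and the points $\pm\alpha_i\zeta$ are uniformly separated. For large $N$, at each point of the box, all but at most one of the sigmoids in $\partial_u\Psi$ are uniformly close to their step functions. Hence $|\partial_u\Psi-\Gamma(u/\zeta)|\le3p$.

On $|u|\le1$, $|\zeta-1|\le1/4$, every argument of $\ell$ is at least $N/2$. So $\nabla^2\Psi\to0$ uniformly there as $N\to\infty$. Fix a large $N$.

Next let
$$Q(u,z)=\frac{2\mu}{\omega^2}\big[\ell(\omega u)+\ell(-\omega u)+\ell(\omega z)+\ell(-\omega z)\big]+\frac{2\mu M}{\omega}\ell(\omega z).$$
As $\omega\to0$, we have $\nabla Q\to\mu(u,z-M)$ and $\nabla^2Q\to\mu I$, uniformly on compact sets. Set
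$$\mathcal R(u,z)=\frac{1-\mu}{2}\big[\ell(2u)+\ell(-2u)\big]+Q(u,z)+\Psi(u,z/M).$$
The first term has derivative $(1-\mu)\tanh u$. The inputs $\pm\omega e_1$ and $\pm\omega e_2$ ensure Assumption 1.

Take $M$ large, and then $\omega$ small. The $z$-derivative of $\Psi(u,z/M)$ is $O(1/M)$, and $G$ is uniformly continuous on the box. This gives (a)–(c) with $\delta/2$ in place of $\delta$. In the same limits, $\Sigma_{11}\ge4$, $\Sigma_{12}\to0$ and $\Sigma_{22}\to4\mu$, which gives (d) with $\delta/2$. A small perturbation makes the weights rational and preserves all the bounds with $\delta$. ∎

### A.3 Proof of Theorem 1

We regard (1) as a recursion with a real parameter $m$.

**Proposition 2.** *Assume (3). For sufficiently small $\delta$, the risk of Lemma 1 has $|\lambda_*-1|\le\gamma$, and there are $m_0,r_0>0$ with the following property. Suppose that $\eta\in I_j$, $m\ge m_0$ and*
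$$|\beta_0|+\|A_0-I/2\|+|s_0-1/2|\le r_0 .$$
*Then $\sum_t|g_t|<\infty$, the state converges with $\beta_t\to\beta_*$, and each of the numbers*
$$\eta\lambda_{\max}(H_*K_\infty),\qquad \eta\,\frac{\lambda_{\max}(\Sigma K_\infty)}{\lambda_{\max}(\Sigma K_0)},\qquad \eta\,\frac{s_\infty}{s_0}$$
*lies within $4\gamma$ of $\theta_j$.*

*Proof.* The constants $C$, $c$ and those in $O(\cdot)$ depend only on the objects in Section 4.1. In particular, they do not depend on $\delta$, $M$, $m$ or $\eta$. The constants in $O_M(\cdot)$ may also depend on $\mathcal R$. We choose $\delta$ first, then $\mathcal R$, and then $m_0$ and $r_0$. Any $O_M(1/m)$ term may thus be assumed smaller than $\delta$.

By (b), the gradient at $(0,M)$ is $O(\delta)$. By (c), the Hessian near that point is at least $\mu I/2$. Hence
$$\beta_*=(0,M)+O(\delta),\qquad H_*=\operatorname{diag}(1,\mu)+O(\delta).\tag{5}$$
Write $\beta_t=(u_t,M+\xi_t)$, $\kappa_t=\eta\pi_t$, and
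$$\Delta_t=|A_{t,12}|+|A_{t,22}-\tfrac12|+|A_{t,11}-s_t| .$$

**Step 1: entering the oscillation.** First consider $1/m=0$, $\beta_0=0$, $A_0=I/2$ and $s_0=1/2$. Then (1) is gradient descent on $\mathcal R$. By (a) and (b), as long as the iterates with $t\ge1$ stay in the box of (b),
$$|\xi_t+(1-\eta\mu)^tM|\le\delta/\mu .$$
Thus $z_t/M=1-(1-\eta\mu)^t+O(\delta)$, which lies in $[\underline\zeta,\bar\zeta]$ for $t\ge1$.

Routing and the uniform continuity of $G$ show that the first three iterates lie in the box and that $|u_3-r_j(\eta)|\le1$, provided $\delta$ is small. Holding then shows inductively that the iterates stay in the box, with $\big||u_t|-r_j(\eta)\big|\le b-2$ for all $t\ge3$.

Fix $t_0\ge3$ such that $(1-\underline\eta\mu)^{t_0}M\le\delta$. The state at time $t_0$ is continuous in the initial state, in $\eta$ and in $1/m$. For large $m_0$ and small $r_0$, the actual recursion therefore satisfies, uniformly in $\eta\in I_j$,
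$$\big||u_{t_0}|-r_j(\kappa_{t_0})\big|\le b,\qquad |\xi_{t_0}|+\Delta_{t_0}+|2s_{t_0}-\pi_{t_0}|\le C\delta,\qquad \kappa_{t_0}>\theta_j+\gamma .$$
We may also assume that $\det\mathcal M_0=1/8+O(\delta)$ and $r_0\le\delta$.

**Step 2: the kernel stays nearly diagonal.** Let $\tau$ be the first $t\ge t_0$ with $|u_t|\le1/2$ or $\kappa_t\le\theta_j-3\gamma$. Let $\tau'$ be the first $t\ge t_0$ at which one of the inequalities
$$|u_t|\le U_j,\qquad |\xi_t|+\Delta_t+|2s_t-\pi_t|\le\sqrt\delta$$
fails. Put $\tau_1=\min\{\tau,\tau'\}$.

For $t_0\le t<\tau_1$, we have $\pi_t\ge\gamma/\bar\eta$ and
$$K_t=\operatorname{diag}\big(\pi_t,\tfrac{1+\pi_t}2\big)+O(\sqrt\delta),\qquad \mu/4\le|g_{t,1}|\le C,\qquad g_{t,2}=\mu\xi_t+O(\delta).$$
In particular, $cI\preceq K_t\preceq2I$ and $\pi_{t+1}\le(1-c/m)\pi_t$. It follows that $\tau_1-t_0\le Cm$.

Next we bound the partial sums of the gradients. By (1),
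$$\eta g_t=K_t^{-1}(\beta_t-\beta_{t+1})+O_M(1/m),\qquad \|K_{t+1}^{-1}-K_t^{-1}\|=O_M(1/m).$$
There are at most $Cm$ terms, and $\beta_t=O_M(1)$. Summation by parts gives
$$\sum_{t_0\le i<t}g_i=O_M(1)\qquad\text{for }t\le\tau_1.\tag{6}$$

The three quantities in $\Delta_t$ evolve as follows, with $z=M+\xi$:
$$
\begin{aligned}
m(A_{12}'-A_{12})&=-\eta(ug_2+zg_1)+\eta^2sg_1g_2,\\
m(A_{22}'-A_{22})&=-2\eta zg_2+\eta^2sg_2^2,\\
m\big[(A_{11}'-s')-(A_{11}-s)\big]&=2\eta zg_2-\eta^2\big[(A_{11}-s)g_1^2+2A_{12}g_1g_2+A_{22}g_2^2\big].
\end{aligned}
$$
Each right side is a fixed multiple of $Mg_1$ or $Mg_2$, plus $O(\Delta+|\xi|+\delta)$. By (6), the terms containing $M$ contribute only $O_M(1/m)$ in total. Hence, for $t\le\tau_1$,
$$\Delta_t\le C\delta+\frac Cm\sum_{t_0\le i<t}(\Delta_i+|\xi_i|).$$

The second coordinate satisfies $\xi_{t+1}=(1-\eta\mu K_{t,22})\xi_t+O(\Delta_t+\delta)$, and $\eta\mu K_{t,22}\in[c,1]$. Therefore
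$$|\xi_t|\le C\Big(\delta+\max_{t_0\le i\le t}\Delta_i\Big).$$
Apply the discrete Grönwall inequality to $\max_{t_0\le i\le t}\Delta_i$ over at most $Cm$ steps. This yields $\Delta_t+|\xi_t|\le C\delta$ for $t\le\tau_1$.

Consequently $\det\mathcal M_t=s_t^2/2+O(\delta)$. By (2), this determinant also equals $\pi_t^2/8+O(\delta)$. Since $s_t\ge c$, we obtain, for $t_0\le t\le\tau_1$,
$$2s_t=\pi_t+O(\delta),\qquad K_t=\operatorname{diag}\big(\pi_t,\tfrac{1+\pi_t}{2}\big)+O(\delta).\tag{7}$$
For $t_0\le t<\tau_1$, the first coordinate now obeys
$$u_{t+1}=u_t-\kappa_tG(u_t,1)+O(\delta).\tag{8}$$
Trapping gives $|u_{t+1}|\le U_j$. For small $\delta$, neither inequality defining $\tau'$ can fail at time $\tau_1$. Thus $\tau_1=\tau<\tau'$.

**Step 3: release occurs at the threshold.** The sequence $\kappa_t$ decreases by $O(1/m)$ per step. While $\kappa_t\ge\theta_j+\gamma$, holding and (8) preserve the bound $\big||u_t|-r_j(\kappa_t)\big|\le b$. Indeed, the slack of $2$ absorbs the change in $r_j(\kappa_t)$. During this period $|u_t|\ge1$, so $\kappa_\tau<\theta_j+\gamma$.

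If $\kappa_t\le\theta_j-2\gamma$ at some $t<\tau$, release gives $|u_{t+1}|\le(1-\gamma\mu)|u_t|+C\delta$ from then until time $\tau$. This can last at most $C$ steps before $|u_t|\le1/2$. Hence
$$\theta_j-3\gamma<\kappa_\tau<\theta_j+\gamma,\qquad |u_\tau|\le1/2 .\tag{9}$$

**Step 4: convergence.** By (5), the ball of radius $3/4$ about $\beta_*$ contains $\beta_\tau$ and lies in the square of Lemma 1(c). In this ball, $g_t=\bar H_t(\beta_t-\beta_*)$, where $\bar H_t$ is an average of Hessians.

Suppose that $\|K_t-K_\tau\|\le\delta$. By (c), (7) and (9), the matrix $\eta K_t\bar H_t$ is within $O(\delta)$ of a diagonal matrix with entries in $[c,2-c]$. The last term of the $\beta$ update in (1) is $O_M(|\beta_t-\beta_*|^2/m)$. Therefore
$$|\beta_{t+1}-\beta_*|\le(1-c/2)|\beta_t-\beta_*| .$$
The gradients then decay geometrically, and the total variation of $A$ and $s$ after time $\tau$ is $O_M(1/m)$. By induction, the condition $\|K_t-K_\tau\|\le\delta$ holds for all $t\ge\tau$. This proves convergence, with (7) valid in the limit when $\pi_t$ is replaced by $\pi_\tau$.

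Finally, $\pi_\tau\ge\gamma/\bar\eta>\mu$. By (5), (7) and Lemma 1(d), each of the three numbers in the statement is $\kappa_\tau+O(\delta)$. Now use (9). ∎

**Proof of Theorem 1.** The function $\rho\varphi(\rho)$ is uniformly continuous and takes values in $[0,\min\{2,\rho\}]$. We can therefore choose:

- short disjoint compact intervals $I_j'\subset I$ that contain the given finite set and cover $I$ up to a set $Z$ of measure at most $\varepsilon$;
- slightly larger disjoint compact intervals $I_j$, with $I_j'$ in the interior of $I_j$;
- distinct numbers $\theta_j\in(0,\min\{2,\min I_j\})$ with $|\theta_j/\rho-\varphi(\rho)|\le\varepsilon/2$ on $I_j'$.

Relabel so that the $\theta_j$ decrease, and apply Proposition 2 with a small $\gamma$. For $\rho\in I_j'$, the learning rate $\eta=\rho/\lambda_*$ lies in $I_j$. Since $S_m(\rho)=\eta\lambda_{\max}(H_*K_\infty)/\rho$, all three quantities in Theorem 1 are within $\varepsilon$ of $\varphi(\rho)$.

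It remains to meet the condition on the initial state. Multiply all inputs by $\sigma>0$ and use the risk $\sigma^{-2}\mathcal R(\sigma\beta)$. This is still a constant multiple of an empirical risk, and it has the same $H_*$. The triple $(\sigma\beta,A,s)$ obeys (1) for $\mathcal R$, with $m$ replaced by $\sigma^2m$.

We have $\mathbb E|\beta_0|^2=1/2$, and $(A_0,s_0)\to(I/2,1/2)$ in probability. Fix $\sigma$ so small that the inputs lie in the unit disc and $\Pr(\sigma|\beta_0|>r_0/2)\le\varepsilon/2$. For all large $m$, the hypotheses of Proposition 2 then hold with probability at least $1-\varepsilon$, on an event that does not depend on $\rho$.

The weights converge because $|\nabla\mathcal L|^2=g^\top Kg$, the kernel is bounded, and $\sum_t|g_t|<\infty$. ∎

### A.4 Proof of Theorem 2

Constants now depend only on the dataset and $\eta$, and $m$ is large. Let $X=\max_i|x_i|$, so that $|g|\le X$ and $\nabla^2\mathcal R\preceq X^2I$. We work on the event
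$$\Omega_m:\qquad |\beta_0|\le\log m,\qquad \|A_0-I/2\|+|s_0-1/2|\le m^{-1/4},$$
whose probability tends to one. Define
$$q=g^\top Kg=|\nabla\mathcal L|^2,\qquad \Lambda=\operatorname{tr}A+s,\qquad D=(WW^\top-vv^\top)/m .$$
Direct calculation gives
$$D'-D=\tfrac{\eta^2}{m^2}\big(|g|^2vv^\top-Wgg^\top W^\top\big),\qquad \Lambda'-\Lambda=\tfrac1m\big(-4\eta\beta^\top g+\eta^2q\big).\tag{10}$$
In particular, $\|D'-D\|_F\le\eta^2q/m$. We also use
$$\|D\|_F^2=\|A\|_F^2+s^2-2|\beta|^2/m,\qquad |\beta|^2\le ms\|A\|,\qquad |\beta^\top g|\,|g|\le\sqrt m\,q/2 .$$
Since $\mathcal R$ is convex and coercive, there are $c_0,C_0>0$ such that $\mathcal R(\beta)-\mathcal R(0)\ge c_0|\beta|$ whenever $|\beta|\ge C_0$.

**Step 1: an envelope.** Throughout this step, assume $\Lambda\le2d+1$. Let
$$\mathcal E(w)=\min_{\hat w}\Big\{\mathcal L(\hat w)+\frac{X}{2\sqrt m}|\hat w-w|^2\Big\},\qquad P=\mathcal L-\mathcal E\ge0 .$$
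Convexity of $\mathcal R$ and bilinearity of $\beta$ give
$$\mathcal L(\hat w)\ge\mathcal L(w)+\langle\nabla\mathcal L(w),\hat w-w\rangle-\frac X{2\sqrt m}|\hat w-w|^2 .$$
For a minimizing $\hat w$, this says that $\langle\nabla\mathcal L(w),w-\hat w\rangle\ge P$. Using the same $\hat w$ as a competitor at the next iterate, we get
$$\mathcal E'\le\mathcal E-\frac{X\eta}{\sqrt m}\Big(P-\frac{\eta q}2\Big).$$
We claim that
$$\eta q\le P+C|Kg|^2,\qquad |g|^2|\beta|^2\le C\sqrt m\,P .\tag{11}$$

For the first inequality, take $\hat w=w-2\eta\nabla\mathcal L(w)$. By (1) and the smoothness of $\mathcal R$, the loss falls by at least $2\eta q-C|Kg|^2-Cq/\sqrt m$. The penalty is $O(q/\sqrt m)$, and the claim follows.

For the second inequality, we may assume $\beta\ne0$. Replacing $W$ by $W-\sqrt m\,v\chi^\top/|v|^2$ changes $\beta$ to $\beta-\chi$. The penalty is
$$\frac{X|\chi|^2}{2\sqrt m\,s}\le\frac{C\sqrt m\,|\chi|^2}{|\beta|^2}.$$
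There are two cases. In each, $c$ is a sufficiently small constant.

- If $|\beta|\ge C_0$, take $\chi=a\beta$ with $a=c|\beta|/\sqrt m\le1$. By convexity, $P\ge ac_0|\beta|-C\sqrt m\,a^2\ge c'|\beta|^2/\sqrt m$. Now use $|g|\le X$.
- If $|\beta|<C_0$, take $\chi=ag$ with $a=c|\beta|^2/\sqrt m$. By smoothness, $P\ge a|g|^2(1/2-Cc)\ge a|g|^2/4$.

This proves (11). Its first inequality gives
$$\mathcal E'\le\mathcal E-\frac{X\eta}{2\sqrt m}P+\frac C{\sqrt m}|Kg|^2 .\tag{12}$$

**Step 2: summability.** From (10),
$$\langle D,D'-D\rangle=-\frac{\eta^2}{m}\big(s^2|g|^2+|Ag|^2\big)+\frac{\eta^2}{m^2}\big(|g|^2|\beta|^2+(\beta^\top g)^2\big).$$
We have $|Kg|^2\le2s^2|g|^2+2|Ag|^2$ and $q^2\le X^2|Kg|^2$. Together with (11), these give
$$\|D'\|_F^2\le\|D\|_F^2-\frac{\eta^2}{2m}|Kg|^2+Cm^{-3/2}P .$$
Let $V=\|D\|_F^2+C_1\mathcal E/m$, where the constant $C_1$ is large enough for (12) to cancel the term in $P$. Whenever $\Lambda\le2d+1$,
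$$V'\le V-\frac{\eta^2}{4m}|Kg|^2 .\tag{13}$$

On $\Omega_m$ we have $V_0\le d$ and $\Lambda_0\le2d$. We show by induction that $V_t\le d$ and $\Lambda_t\le2d+1$ for all $t$. The first bound propagates by (13). If $\Lambda_t<2d$, the second propagates because $\Lambda$ changes by $O(m^{-1/2})$ in one step. If $\Lambda_t\ge2d$, then
$$4d^2\le\Lambda_t^2\le(d+1)\big(\|D_t\|_F^2+2|\beta_t|^2/m\big)$$
forces $|\beta_t|^2\ge m/2$. In that case $\beta_t^\top g_t\ge\mathcal R(\beta_t)-\mathcal R(0)\ge c\sqrt m$, so $\Lambda$ decreases by (10).

Summing (13) gives $\sum_t|K_tg_t|^2\le Cm$. Summing (12), with $\mathcal E_0=O(\log m)$, then gives $\sum_tP_t\le Cm$. By (11),
$$\sum_tq_t\le Cm,\qquad \sum_t|g_t|^2|\beta_t|^2\le Cm^{3/2}.\tag{14}$$

**Step 3: the operator norm.** Suppose that $\|D'\|\ge1/4$. Let $e$ be a unit eigenvector of $D'$ whose eigenvalue $\nu$ satisfies $|\nu|=\|D'\|$. Multiplying $De=\nu e-(D'-D)e$ by $v^\top$ and by $W^\top$ gives
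$$
\begin{aligned}
(\nu+s)\,v^\top e&=m^{-1/2}\beta^\top W^\top e+v^\top(D'-D)e,\\
(A-\nu I)\,W^\top e&=m^{-1/2}\beta\,v^\top e-W^\top(D'-D)e .
\end{aligned}
$$
Both right sides have norm at most $C(|\beta|+q/\sqrt m)$. If $\nu>0$, the first identity bounds $|v^\top e|$. If $\nu<0$, the second bounds $|W^\top e|$. Substitute the relevant bound into $\nu=e^\top De+e^\top(D'-D)e$ and use (10). In both cases,
$$\|D'\|\le\|D\|+\frac{C}{m^2}\big(|g|^2|\beta|^2+q\big).$$
Since $\|D_0\|\le\max\{\|A_0\|,s_0\}$, (14) gives $\sup_t\|D_t\|\le1/2+Cm^{-1/4}$.

Now test $D$ against $v$, and against $Wx$ for a unit top eigenvector $x$ of $A$. This gives $a^2\le a\|D\|+|\beta|^2/m$ for $a=s$ and for $a=\|A\|$. Hence $\|K\|\le2\|D\|+2|\beta|/\sqrt m$. At a global minimum $\beta=\beta_*$, so $\|K_\infty\|\le1+Cm^{-1/4}$. In particular, $S_m(\rho)\le1+Cm^{-1/4}$.

**Step 4: the stability bound.** We include the standard argument [17, 18]. The update map $F(w)=w-\eta\nabla\mathcal L(w)$ is real-analytic. Its Jacobian at $w=0$ is invertible, because $\|\nabla^2\mathcal L(0)\|\le X/\sqrt m<1/\eta$. The Jacobian is thus invertible almost everywhere, so preimages of null sets under $F$ are null.

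Consider a global minimum of sharpness above $2/\eta$. The Jacobian there is symmetric. Let $E^u$ be the span of its eigenvectors with eigenvalue below $-1$, and let $1+4\iota$ be the smallest modulus of these eigenvalues. The other eigenvalues lie in $[-1,1]$. Choose a closed ball about the minimum on which the Jacobian stays within $\iota$ of its value at the center.

Take two points of this ball. Suppose the $E^u$-component of their difference is at least as long as the orthogonal component. Then the same is true of their images, and the $E^u$-component grows by a factor of at least $1+2\iota$. So the closed set of points whose orbits stay in the ball meets each translate of $E^u$ at most once. By Fubini's theorem, this set is null.

The interiors of countably many such balls cover all minima of sharpness above $2/\eta$. An orbit converging to such a minimum eventually stays in one of them. The initial points of these orbits therefore form a null set, and $S_m(\rho)\le2/\rho$ almost surely whenever it is defined. ∎

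### A.5 Proof of Theorem 3

**Lower bound and convergence.** Work on $\Omega_m$. For $d=1$, one step multiplies the vector $W\pm v$ by the positive scalar $1\mp\eta g/\sqrt m$. Also, $|W\pm v|^2/m=K\pm2\beta/\sqrt m$. Hence
$$\Pi_t:=\sqrt{K_t^2-4\beta_t^2/m}=\pi_t\Pi_0$$
is nonincreasing, with $\Pi_0=1+o(1)$. The predictor obeys
$$\beta'=\beta-\eta\tilde Kg,\qquad \tilde K=K-\eta\beta g/m ,$$
and $\tilde K\ge0$ because $K\ge2|\beta|/\sqrt m$.

We claim that $|\beta_t|\le\log m+|\beta_*|+3\eta X$ for all $t$. While this holds, $\tilde K_t\le3$, so a step has length at most $3\eta X$. When $|\beta_t|>|\beta_*|$, the step points toward the origin. The claim follows by induction, and so $K_t$ and $\tilde K_t$ both equal $\Pi_t+o(1)$, uniformly in $t$.

Put $\underline S=\min\{1,1/\rho\}$, and assume $\varepsilon<\underline S/2$. Consider the times at which
$$\underline S-\varepsilon\le\Pi_t\le\underline S-\varepsilon/2 .$$
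They form an interval, on which $c\le\eta\tilde K_t\le1/\lambda_*$.

By symmetry, assume $\beta_*\ge0$. The function $\mathcal R''$ is even and decreases on $[0,\infty)$, so $\mathcal R''\le\lambda_*$ on $[\beta_*,\infty)$. As in [13], iterates above $\beta_*$ therefore decrease without crossing it, and iterates below $\beta_*$ increase. The total variation of $\beta_t$ over this interval of times is $O(\log m)$, and hence so is $\sum g_t^2$. Thus $\Pi_t$ falls by only $O(\log m/m)$ during the interval. It also changes by $O(1/m)$ per step, so it never reaches $\underline S-\varepsilon$.

If $\beta_*=0$, repeat the argument with $\overline S(\rho)$ in place of $\underline S$. Now $c\le\eta\tilde K\le2/\lambda_*-c$ and $\beta g\ge g^2/\lambda_*$. Therefore $\beta'^2\le\beta^2-c^2g^2$. This gives $\sum g_t^2=O(\log^2m)$ over the interval, which suffices.

In either case $\Pi_t$ has a positive limit. Hence $\sum_tg_t^2<\infty$, so $\beta_t\to\beta_*$ and $K_t$ converges. The vectors $W_t\pm v_t$ have fixed directions and convergent lengths, so the weights converge. Finally, $S_m(\rho)=K_\infty\ge\Pi_\infty$. The upper bound is Theorem 2.

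**Optimality.** Let $\rho\in(1,2)$, and decrease $\varepsilon$ so that $1+2\varepsilon<\rho<2-2\varepsilon$. Put $h=9/\varepsilon$ and $Y=3h/\varepsilon$. Take
$$\mathcal R(\beta)=Q(\beta)+\frac hN\ell(N\beta),$$
where $Q$ is a weighted risk whose first two derivatives approximate those of $(\beta-1)^2/2$ on $[-Y-2,Y+2]$, as in Lemma 1. As $N\to\infty$ and the approximation improves, $\beta_*\to1$ and $\lambda_*\to1$. We may take the weights rational.

Write $y=\beta-1$ and $\mathcal J=[-Y,-2]\cup[h/3,Y]$. On $\mathcal J$, a step of effective size $\kappa\in[1+\varepsilon,2-\varepsilon]$ is uniformly close to the map
$$y\mapsto-(\kappa-1)y+\kappa h\,\mathbf 1_{y<-1}.$$
This map sends $[h/3,Y]$ into $[-(1-\varepsilon)Y,-3]$, and it sends $[-Y,-2]$ into $[h,Y-h]$. Both images lie inside $\mathcal J$ with a margin of at least $1$. The step from $\beta=0$ lands near $y=-1+\kappa(1+h/2)$, which also lies inside $\mathcal J$.

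Rescale the inputs as in Section A.3, so that $\beta_0$ is negligible with probability at least $1-\varepsilon/2$. For large $m$, the iterate $y_{t+1}$ then lies in $\mathcal J$ as long as $\eta\Pi_t\ge1+\varepsilon$. Since $\beta_t\to\beta_*$ and $\beta_*-1\notin\mathcal J$, we must have $\eta\Pi_\infty<1+\varepsilon$. Therefore
$$\rho S_m(\rho)\le\lambda_*(1+\varepsilon)+o(1).$$
As $\rho>1$ and $\lambda_*$ is arbitrarily close to $1$, this gives $S_m(\rho)\le1/\rho+\varepsilon$. ∎
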